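\documentclass{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OQ}{\texttt{OnlineQuantiles}}
\newcommand{\PC}{\texttt{PrefixCover}}
\newcommand{\Ctr}{\texttt{Counter}}

\title{Differentially Private Quantiles, One at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) quantiles when the requests $q_1,\dots,q_m$ arrive one at a time, and each must be answered before the next is revealed. For $n$ points from an ordered domain of size $\psi$, and $\log^2 n\le m\le n$, we show that the optimal rank error is $\Theta((\log\psi+\log n\log m)/\eps)$ under pure DP and $\Theta((\sqrt{\log\psi}+\sqrt{\log n}\,\log m)/\sqrt\rho)$ under concentrated DP, under mild conditions on the parameters. Thus a product of logarithms, which can be avoided when the requests are known in advance, is necessary when they are not. We also obtain tight bounds for online threshold queries, and show that adaptively chosen requests cost at most a further factor of $O(\log\log m)$. Our algorithm is based on a deterministic online data structure that writes each of $m$ prefixes of $\{1,\dots,N\}$ as a union of $O(\log m)$ intervals, so that each element lies in only $O(\log N)$ distinct intervals overall.
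\end{abstract}

\section{Introduction}

An analyst of a sensitive dataset may ask for its median today, for a tail percentile tomorrow, and for many other quantiles after that. Private algorithms for multiple quantiles, however, expect the whole list at once. The recursive algorithm AQ of \citet{KSS} is a good example. It estimates the \emph{middle} entry of the list, splits the data at the answer, and recurses on both sides. Each data point then takes part in about $\log m$ subproblems, and this is the source of its accuracy. If we run the same recursion in order of arrival, we get an unbalanced search tree, and a point may take part in all $m$ subproblems. We ask how much it costs not to know the list.

\begin{definition}[The Online DP-Quantiles Problem]\label{def:problem}
The parameters $n,m,\psi$ are public. An algorithm holds a set $X$ of $n$ points from $[\psi]=\{1,\dots,\psi\}$.\footnote{Real data whose range is at most $\psi$ times its minimum gap, as in \citet{KSS}, takes this form after rounding to a grid.} A list $q_1,\dots,q_m\in[0,1]$, in arbitrary order, is fixed and hidden from the algorithm. At step $j$ the algorithm receives $q_j$ and privately outputs $v_j\in\{0,\dots,\psi\}$. Its \emph{error} is
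\[
\max_{j\in[m]}\,|\rank_X(v_j)-q_jn|,\qquad\text{where }\rank_X(v)=|\{x\in X: x\le v\}|.
\]
In the \emph{adaptive} problem, $q_j$ may also depend on $v_1,\dots,v_{j-1}$.
\end{definition}

The \emph{optimal error} is the smallest error that a private algorithm can guarantee, on every input, with probability $2/3$. In the \emph{offline} problem, where the list is given in advance, AQ has error $O(\log^2m\,(\log\psi+\log m)/\eps)$ under $\eps$-DP.\footnote{This is the bound as quoted by \citet{Imola}. The first arXiv version of \citet{KSS} omits the factor $\log m$ that comes from dividing $\eps$ among the levels.} \citet{Imola} replaced this product by a sum, $O((\log\psi+\log^2m)/\eps)$, for lists whose entries are well separated. We show that in the online problem the right answer is again a product.

\subsection{Our Contributions}

We give an algorithm, \OQ\ (Section~\ref{sec:algo}), and a matching lower bound that holds for all algorithms (Section~\ref{sec:lower}). Both apply to pure DP and to zero-concentrated DP (zCDP).

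\begin{theorem}[Main Result]\label{thm:main}
Let $n$ be sufficiently large, $\log^2n\le m\le n$, $\psi\ge 2n$, and $\eps,\rho\in[(\log\psi)/\sqrt n,\,1]$. The optimal error for the online DP-quantiles problem is
\[
\Theta\!\left(\frac{\log\psi+\log n\cdot\log m}{\eps}\right)\ \text{under $\eps$-DP},\qquad
\Theta\!\left(\frac{\sqrt{\log\psi}+\sqrt{\log n}\cdot\log m}{\sqrt\rho}\right)\ \text{under $\rho$-zCDP}.
\]
For the adaptive problem the upper bounds hold with $\log m\cdot\log\log m$ in place of $\log m$.
\end{theorem}

The same proofs settle online \emph{threshold} queries, which ask for $\rank_X(t)$ given $t$. On a domain of size $N$, with $\log^2N\le m\le N$, the optimal errors are $\Theta(\log N\log m/\eps)$ and $\Theta(\sqrt{\log N}\log m/\sqrt\rho)$ (Corollary~\ref{cor:thresholds}).

Both directions improve on what was known. For threshold queries under pure DP with constant $\eps$, the best previous bounds that we are aware of are $O(\log^{3/2}N\sqrt{\log m})$ and $\Omega(\log N+\log^2m)$; see Section~\ref{sec:related}. When $\log m=\sqrt{\log N}$ these are $\log^{7/4}N$ and $\log N$, and the truth is $\log^{3/2}N$. For quantiles, take $\psi=2n$ and $\log m=\sqrt{\log n}$. Our hard lists then require error $\Omega(\log^{3/2}n)$ online, while the same lists can be answered offline with error $O(\log n)$.

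We do not determine whether adaptivity really costs the factor $\log\log m$, nor the exact rate for all $m<\log^2n$. Our results are asymptotic: we have not optimized constants and we report no experiments.

\subsubsection{A Technical Overview of Our Construction and Lower Bound}

Before any request arrives, we use a variant of AQ to cut the domain into $N\le n$ buckets with few points each. A quantile request then reduces to $O(\log^3n)$ queries for the number of points in a prefix of the buckets.

We answer a prefix query by adding up noisy counts of intervals. Two numbers control the error: the number of intervals per query, and the largest \emph{load}, which is the number of distinct measured intervals that contain one bucket. The dyadic tree makes both $O(\log N)$. We reduce the first to $O(\log m)$ and keep the second at $O(\log N)$.

To do so, we give each location a weight that is exponential in the load charged to it, and we maintain a weight-balanced binary tree of intervals. A query uses only the top $O(\log m)$ levels of the tree, plus one leftover interval of tiny weight. A region that is queried often gains weight and is lifted by rotations. The difficulty is that rotations create new intervals, which add load and weight, and so cause more rotations. We control this feedback by paying for rotations in advance. Each query makes a small payment at every node of its path, and the payments decay geometrically towards the root. They cover all future rotations, yet the total weight never doubles.

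For the lower bound, the analyst zooms in on a random leaf of a $4$-ary tree. In each of $\Theta(\log n)$ rounds it asks about a grid that reaches $r=\Theta(\log m)$ levels below the current node. The algorithm must answer without knowing which child comes next. We show that if its error is $\alpha$, then a certain statistic of its errors typically differs by only $O(\alpha/r)$ between siblings. Hence $O(\alpha/r)$ extra points at the leaf are noticeable in a constant fraction of the rounds, which violates group privacy unless $\alpha/r=\Omega(\log n/\eps)$.

\subsection{Related Work}\label{sec:related}

Offline algorithms for many quantiles were given by \citet{GJK}, \citet{KSS} and \citet{Imola}. One can also ignore the requests and release the entire distribution function, by partitioning the domain privately \citep{BNSV,DNRR} and running the binary tree mechanism \citep{DNPR,CSS} on the parts. Under pure DP this gives error $O((\log\psi+\log^2n)/\eps)$ for all quantiles, and $O((\log\psi+\log^{3/2}n\sqrt{\log m})/\eps)$ for a fixed list of $m\le n$ of them. We follow the same two-phase plan, with a different counter.

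The distinction between offline, online and adaptive queries is due to \citet{BSU}. Their binary search argument shows that online threshold queries require error $\Omega(\min\{m,\log N\})$ under pure DP. \citet{CLNSS} proved a lower bound of $\Omega(\min\{n,\log m\})$ under approximate DP. For general linear queries, \citet{NTU} compete online with the best offline factorization, and \citet{NT} study adaptive queries. The guarantees in this line of work lose polylogarithmic factors, so they do not determine the error for thresholds, which is itself polylogarithmic.

\citet{BDL} and \citet{HL} recently proved that $m$ offline prefix sums require error $\Omega(\log^2m/\eps)$ under pure DP. Our lower bound builds on their work. The telescoping of extreme errors along a tree is from \citet{BDL}, and our $4$-ary score on a random input follows \citet{HL}. Their arguments use the answers at all leaves of the tree. What we add is a statistic that looks only $r$ levels down and still telescopes, which lets us attack a tree of depth much larger than $\log m$.

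Our data structure combines weight-balanced trees \citep{NR,BM} with the exponential weights used in online routing \citep{AAFPW}. Unequal privacy budgets for the levels of a tree appear in \citet{Cormode} and \citet{Bolot}. Reducing the maximum error with very light-tailed noise, as we do for adaptive analysts, was done under approximate DP by \citet{GZ} and \citet{DK}.

\section{Preliminaries}

We write $\log$ for the base-$2$ logarithm and $D_\lambda$ for the R\'enyi divergence of order $\lambda$. Two finite multisets are \emph{neighbors} if they differ by the addition or removal of one point. We require privacy for all finite multisets, and accuracy only for the inputs of Definition~\ref{def:problem}.

\begin{definition}[\citet{DMNS,BS}]
Fix a deterministic, possibly adaptive, analyst, and let $P,P'$ be the distributions of the transcript on two neighboring datasets. An algorithm is \emph{$\eps$-DP} if always $D_\infty(P\|P')\le\eps$. It is \emph{$\rho$-zCDP} if always $D_\lambda(P\|P')\le\rho\lambda$ for all $\lambda>1$.
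\end{definition}

Our lower bounds use privacy only against fixed lists. We treat the two notions together. Fix $p\in\{1,2\}$, and say that an algorithm has \emph{cost} $\kappa$ if it is $\kappa$-DP (when $p=1$) or $\kappa$-zCDP (when $p=2$). Throughout, the total budget satisfies $0<\kappa\le1$, and $0<\beta\le1/3$.

\begin{lemma}[\citet{DMNS,BS}]\label{lem:facts}
Costs add up under adaptive composition, and are preserved by post-processing and by averaging over data-independent randomness. Every $\eps$-DP algorithm is $(\eps^2/2)$-zCDP. If an algorithm has cost $\kappa$ and two datasets differ by $k$ additions and removals, then its output distributions satisfy $\KL(P\|P')\le\kappa k^p$.
\end{lemma}

By the data processing inequality, every event $E$ with $P(E)\ge1/2$ satisfies
\begin{equation}\label{eq:kl}
\KL(P\|P')\ge\tfrac12\ln\big(1/P'(E)\big)-\ln2 .
\end{equation}
We also need a private median. Appendix~\ref{app:median} derives the next lemma from known results.

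\begin{lemma}[Single Median]\label{lem:median}
There are a constant $C_0\ge1$ and an algorithm $\calA$ of cost $\kappa$ with the following property. Given integers $0\le a\le b\le\psi$ and a set $Y$ of integers from $(a,b]$, it returns $v\in\{a,\dots,b\}$ such that, with probability at least $1-\beta$,
\[
\big|\rank_Y(v)-|Y|/2\big|\le C_0\big(\log(\psi/\beta)/\kappa\big)^{1/p}.
\]
\end{lemma}

\section{\PC\ Algorithm}\label{sec:cover}

This section is combinatorial and does not involve the data.

\begin{theorem}[Online Prefix Covers]\label{thm:cover}
Let $N,M\ge2$. There is a deterministic online algorithm that receives $t_1,\dots,t_M\in\{0,\dots,N\}$ and partitions each prefix $\{1,\dots,t_j\}$, on arrival, into $O(\log M)$ intervals. Over the whole execution, every element of $[N]$ belongs to at most $\Lambda=O(\log N)$ distinct output intervals.
\end{theorem}

A repeated query receives its earlier partition, so we may assume $M\le N+1$. We work on the real interval $[0,2N)$ and place element $i\in[N]$ at the point $i-\frac12$. A real interval stands for the set of elements that it contains, and empty sets are discarded. Query $t$ thus asks for a partition of $[0,t)$.

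The algorithm maintains a measure $w$ on $[0,2N)$, called \emph{weight}, and an infinite binary tree with root $[0,2N)$. Every node is a half-open interval, and is the disjoint union of its left and right children. Initially $w$ has density $1$ and every node is split at its midpoint. (Only nodes that were visited need to be stored.) The \emph{skew} of a node is the weight of its heavier child divided by that of its lighter child. We maintain the invariant that, between queries, all skews are at most $3$.

\begin{algorithm}
\caption{\PC}\label{alg:cover}
\textbf{Parameters:} depth $d=\lceil7\log M\rceil$, and payments $\pi_i=0.9^{\,d-i}/50$ for $i=0,\dots,d$.
\begin{algorithmic}[1]
\For{each new query $t$}
\State Let $u_0\supset u_1\supset\dots\supset u_d$ be the nodes of depths $0,\dots,d$ that contain $t$.
\State Output the left siblings of $u_1,\dots,u_d$ (where they exist) and the \emph{stub} $u_d\cap[0,t)$.
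\For{$i=0,\dots,d$}
\State \emph{Pay} $\pi_i$ at $u_i$: multiply the density of $w$ on $u_i$ by $1+\pi_i$.
\EndFor
\For{$i=d-1,\dots,0$}
\State If the skew of $u_i$ exceeds $3$, rotate at $u_i$ (Lemma~\ref{lem:rotate}).
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The first lemma is the classical rebalancing step \citep{NR,BM}, with constants that leave some slack.

\begin{lemma}[Rotation]\label{lem:rotate}
Suppose that $u$ has skew $s\in(3,4]$ and all its proper descendants have skew at most $3$. After a suitable single or double rotation at $u$, the node $u$ and all new nodes have skew at most $2.6$. Every other surviving node keeps its children.
\end{lemma}

\begin{proof}
By symmetry, let the lighter child of $u$ be its left child $A$, and normalize $w(A)=1$. The right child has children $B,C$, from left to right. Their weights $b,c$ lie in $[s/4,3s/4]$ and sum to $s$.

If $b\le5s/8$, give $u$ the children $A\cup B$ and $C$. The new node $A\cup B$ has children $A$ and $B$, and its skew is at most $5/2$ because $b\in[3/4,5/2]$. At $u$ we have
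\[
\frac{1+b}{c}\le\frac{8+5s}{3s}\le\frac{23}{9},\qquad \frac{c}{1+b}\le\frac{3s}{4+s}\le\frac32 .
\]

If $b>5s/8$, then $c\in[s/4,3s/8]$, and the children $B_1,B_2$ of $B$ have weights $b_1,b_2\in[5s/32,9s/16]$. Give $u$ the new children $A\cup B_1$ and $B_2\cup C$. Their skews are at most $12/5$, because $b_1\in[15/32,9/4]$ and $b_2/c\in[5/12,9/4]$. At $u$ we have
\[
\frac{1+b_1}{s-b_1}\le\frac{16+9s}{7s}\le\frac{43}{21},\qquad\frac{s-b_1}{1+b_1}\le\frac{27s}{32+5s}\le\frac{27}{13}.\qedhere
\]
\end{proof}

The next lemma says that the disturbance at a node is at most proportional to the payment made there.

\begin{lemma}[Effect of the Payments]\label{lem:pay}
Suppose that all skews are at most $3$ when a query arrives. Its payments multiply the total weight by at most $1+7\pi_0$, multiply the skew of $u_i$ by at most $1+8\pi_i$ for $i<d$, and change no other skew.
\end{lemma}

\begin{proof}
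The density is multiplied by a constant on every node other than $u_0,\dots,u_{d-1}$, which proves the last claim. Let $1+G_i$ be the factor by which the payments at $u_i,\dots,u_d$ alone multiply $w(u_i)$. We show by downward induction that $G_i\le7\pi_i$. We have $G_d=\pi_d$. For $i<d$, the invariant gives $w(u_{i+1})\le\frac34w(u_i)$ before the payments, so $1+G_i\le(1+\pi_i)(1+\frac34G_{i+1})$. Therefore
\[
G_i\le\pi_i+1.02\cdot\frac34\cdot\frac{7\pi_i}{0.9}=6.95\,\pi_i .
\]
The total weight is multiplied by $1+G_0$. The payments at $u_0,\dots,u_i$ scale both children of $u_i$ equally, and the remaining payments affect only the child $u_{i+1}$. So the skew of $u_i$ is multiplied by at most $1+G_{i+1}\le1+7\pi_i/0.9\le1+8\pi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The output for $t$ partitions $[0,t)$ into at most $d+1$ intervals. By Lemma~\ref{lem:pay}, after the payments only $u_0,\dots,u_{d-1}$ can violate the invariant, and their skews are at most $3\cdot1.16<4$. They are repaired from the bottom up, so Lemma~\ref{lem:rotate} always applies and the invariant is restored. Since $0.9^7<1/2$, we have $\pi_0\le1/(50M)$. The final total weight is therefore at most $2N(1+7\pi_0)^M\le4N$.

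Fix an element $i$, let $x=i-\frac12$, and let $P$ be the sum of all payments ever made at nodes that contain $x$. We first bound $P$, and then charge the load of $x$ to $P$.

A node that receives a payment contains an integer, namely the query. If it also contains $x$, then it contains $[i-1,x]$ or $[x,i]$. So one of these two intervals is covered by payments that sum to at least $P/2$. Since $1+\pi\ge2^\pi$ for $\pi\in[0,1]$, the final density on that interval is at least $2^{P/2}$. It follows that $\frac12\cdot2^{P/2}\le4N$, that is,
\[
P\le2\log(8N).
\]

A node has skew at most $2.6$ when it is created and immediately after a rotation at it. Until the next rotation at this node, its skew changes only as described in Lemma~\ref{lem:pay}. To exceed $3$, it must in the meantime receive payments of at least $\frac18\ln(3/2.6)>\frac1{60}$. Hence there are at most $60P$ rotations at nodes that contain $x$.

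Consider the chain of nodes that contain $x$. It changes only in those rotations. Each of them inserts at most one new node into the chain, and decreases the depth of any surviving node by at most one. So at most $d+1+2\cdot60P$ nodes that contain $x$ ever have depth at most $d$, and only these nodes can be output. Finally, every stub that contains $x$ comes with a payment of $1/50$ at a node that contains $x$, so there are at most $50P$ such stubs. The load of $x$ is at most
\[
\Lambda\triangleq d+1+340\log(8N)=O(\log N).\qedhere
\]
\end{proof}

\section{\OQ\ Algorithm}\label{sec:algo}

We first turn \PC\ into a private algorithm, \Ctr. It holds a histogram $x\in\mathbb{Z}_{\ge0}^N$ and answers up to $M$ \emph{prefix queries} $F_x(t)=x_1+\dots+x_t$. Neighboring histograms differ by one in one coordinate. \Ctr\ passes each query to \PC. The first time that an interval $I$ is output, it stores the \emph{measurement}
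\[
y_I=\sum_{i\in I}x_i+\sigma Z_I,
\]
where $\sigma$ is a parameter and $Z_I$ is a fresh standard Laplace variable. The answer to a query is the sum of the measurements of its intervals.

Algorithm~\ref{alg:oq} combines \Ctr\ with a partition of the domain. Set
\[
\gamma=4C_0\big(\log(2n\psi/\beta)/\kappa\big)^{1/p}.
\]
If $n<2\gamma$ then any constant answer has error at most $2\gamma$, so we assume $n\ge2\gamma$. The first phase is AQ on uniform quantiles, except that the levels near the leaves receive most of the budget.

\begin{algorithm}
\caption{\OQ}\label{alg:oq}
\textbf{Input:} dataset $X$, and parameters $n,m,\psi,\kappa,\beta$.
\begin{algorithmic}[1]
\State Let $H=\lfloor\log(n/\gamma)\rfloor$, $N=2^H$, $c_0=0$ and $c_N=\psi$.
\For{$h=H,\dots,1$}
\For{$a=0,\,2^h,\,2\cdot2^h,\dots,N-2^h$}
\State Run $\calA$ on the points of $X$ in $(c_a,c_{a+2^h}]$, with cost $\frac{\kappa}{4h^2}$ and failure probability $\frac{\beta}{2n}$.
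\State Let $c_{a+2^{h-1}}$ be its output.
\EndFor
\EndFor
\State Let $x_i$ be the number of points of $X$ in the bucket $(c_{i-1},c_i]$, for $i\in[N]$.
\State Start \Ctr\ on $x$, with $M=m(2H^3+3)$ and $\sigma=(2\Lambda/\kappa)^{1/p}$.
\For{each request $q$}
\State Let $W(q)=\{t\in\{0,\dots,N\}:|t-qN|\le H^3+1\}$.
\State Ask \Ctr\ for every $t\in W(q)$, and output $c_t$ for a $t$ whose answer is closest to $qn$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

The following argument is an instance of individual privacy accounting \citep{FZ}.

\begin{lemma}[Privacy of \Ctr]\label{lem:ctrpriv}
\Ctr\ has cost $\Lambda/\sigma^p$.
\end{lemma}

\begin{proof}
Fix an analyst and two neighboring histograms that differ at $i$. List the measurements $y_1,y_2,\dots$ in order of creation, and let $P,P'$ be the two distributions of this sequence. The sequence determines the transcript, and the interval $I_k$ of $y_k$ is determined by $y_1,\dots,y_{k-1}$. Let $P_k,P_k'$ be the conditional densities of $y_k$. They coincide unless $i\in I_k$, which by Theorem~\ref{thm:cover} happens at most $\Lambda$ times in every execution.

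Suppose that always $D_\lambda(P_k\|P_k')\le\Delta$. We claim that
\begin{equation}\label{eq:individual}
D_\lambda(P\|P')\le\Lambda\Delta .
\end{equation}
For $\lambda=\infty$, multiply the density ratios. For finite $\lambda$, the partial products of
\[
\big(P_k(y_k)/P'_k(y_k)\big)^\lambda\exp\big(-(\lambda-1)\Delta\cdot\mathbf 1[i\in I_k]\big)
\]
form a supermartingale under $P'$, so $\mathbb{E}_{P'}[(P/P')^\lambda]\le e^{(\lambda-1)\Lambda\Delta}$. This proves \eqref{eq:individual}. A single measurement is $(1/\sigma)$-DP, and hence also $(1/\sigma^2)$-zCDP, so the lemma follows.
\end{proof}

\begin{lemma}[Differential Privacy]\label{lem:priv}
\OQ\ has cost $\kappa$.
\end{lemma}

\begin{proof}
Given the outputs of the earlier levels, the calls to $\calA$ at level $h$ act on disjoint ranges, so only one of them sees an added or removed point. The first phase thus has cost $\sum_h\kappa/(4h^2)\le\kappa/2$. Given $c_0,\dots,c_N$, neighboring datasets yield neighboring histograms, so the second phase has cost $\kappa/2$ by Lemma~\ref{lem:ctrpriv}.
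\end{proof}

\subsection{Utility Analysis}

\begin{lemma}[Utility of \Ctr]\label{lem:ctrutil}
For every fixed list of at most $M$ queries, with probability at least $1-\beta$ all answers of \Ctr\ have error $O(\sigma\log(M/\beta))$.
\end{lemma}

\begin{proof}
The intervals do not depend on the noise, since \PC\ is deterministic. So each error is $\sigma$ times a sum of at most $d+1=O(\log M)$ independent standard Laplace variables. Since $\mathbb{E}[e^{Z/2}]=4/3$, such a sum exceeds $s$ in absolute value with probability at most $2(4/3)^{d+1}e^{-s/2}$. Take a union bound over the queries.
\end{proof}

The bound on bucket sizes in the next proof uses the halving recurrence from the analysis of uniform quantiles by \citet{KSS}.

\begin{lemma}[From Prefixes to Quantiles]\label{lem:reduce}
With probability at least $1-\beta/2$ over the first phase, the following holds for all $q\in[0,1]$ simultaneously. If the answers of \Ctr\ on $W(q)$ have error at most $\alpha$, then the output $v$ for $q$ satisfies $|\rank_X(v)-qn|\le14\gamma+2\alpha$.
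\end{lemma}

\begin{proof}
Write $F(t)=F_x(t)=\rank_X(c_t)$, and note that $\gamma\le n/N<2\gamma$. There are fewer than $n$ calls to $\calA$. By Lemma~\ref{lem:median}, with probability at least $1-\beta/2$ all of them satisfy
\begin{equation}\label{eq:split}
\left|F(a+2^{h-1})-\frac{F(a)+F(a+2^h)}2\right|\le h^2\gamma .
\end{equation}
A call at level $h$ then splits $s$ points into two parts of size at most $s/2+h^2\gamma$. Hence every bucket has
\[
x_i\le\frac nN+\sum_{h\ge1}\frac{h^2\gamma}{2^{h-1}}\le14\gamma .
\]
Next, the deviation $F(t)-tn/N$ is zero at $t=0$ and $t=N$. By \eqref{eq:split}, level $h$ increases its largest absolute value by at most $h^2\gamma$. So $|F(t)-tn/N|\le H^3\gamma\le H^3n/N$ for all $t$.

The smallest $t\in W(q)$ is either $0$ or at most $qN-H^3$, and in both cases $F(t)\le qn$. Symmetrically, the largest one has $F(t)\ge qn$. The increments of $F$ are at most $14\gamma$, so some $t\in W(q)$ has $|F(t)-qn|\le14\gamma$. Selecting by the noisy answers loses at most $2\alpha$ more.
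\end{proof}

Lemmas~\ref{lem:priv}, \ref{lem:ctrutil} and~\ref{lem:reduce}, with $M=O(m\log^3n)$, $\Lambda=O(\log n)$ and $n\le\psi$, give the following theorem.

\begin{theorem}[Online Quantiles Utility]\label{thm:upper}
For all $n\ge2$ and $m\ge1$, \OQ\ has cost $\kappa$. On every fixed list of $m$ requests, with probability at least $1-\beta$ its error is
\[
O\left(\Big(\frac{\log(\psi/\beta)}{\kappa}\Big)^{1/p}+\Big(\frac{\log n}{\kappa}\Big)^{1/p}\log\frac{m\log n}{\beta}\right).
\]
\end{theorem}

\subsection{Adaptive Analysts}

Only Lemma~\ref{lem:ctrutil} used the assumption that the list is fixed. An adaptive analyst could try to steer the rotations so that many intervals with large noise serve the same query. We limit the damage by making \emph{all} noise values small. Consider the densities
\[
f(z)\propto e^{-\cosh z},\qquad g(z)=\tfrac12e^{-|z|}.
\]
The tails of $f$ are too light for pure DP or zCDP. A standard remedy is to mix in a heavier tail with small probability, and we do this separately for each element. The \emph{modified} \Ctr\ draws a secret set $R\subseteq[N]$ that contains each element independently with probability $\eta=\beta/(2N)$. It draws $Z_I$ from $g$ if $I$ meets $R$, and from $f$ otherwise.

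\begin{lemma}[Modified \Ctr]\label{lem:adaptive}
The modified \Ctr\ has cost $O(\log(N/\beta)/\sigma^p)$. Against every adaptive analyst, with probability at least $1-\beta$ all its answers have error $O(\sigma\log M\cdot\log\log(M/\beta))$.
\end{lemma}

\begin{proof}
\emph{Utility.} With probability at least $1-\beta/2$ the set $R$ is empty. In that case the noise values, in order of creation, are an initial segment of $M(d+1)$ independent samples from $f$. A sample exceeds $z$ in absolute value with probability $O(e^{-\cosh(z)/2})$. So with probability at least $1-\beta/2$ they are all $O(\log\log(M/\beta))$ in absolute value. Each answer involves at most $d+1$ of them.

\emph{Pure DP.} Let $\Lambda'=\Lambda+\ln(1/\eta)=O(\log(N/\beta))$. Fix an analyst, a histogram $x$ and an element $i$, and condition on $R'=R\setminus\{i\}$. For $\theta\in[0,1]$, let $P_\theta$ be the density of the sequence of measurements when $x_i$ is increased by $\theta$. Fix a sequence $y$. It determines the intervals $I_k$ and the normalized noise values $z_k=z_k(\theta)$, where $dz_k/d\theta=-\mathbf 1[i\in I_k]/\sigma$. Let $J=\{k:i\in I_k,\ I_k\cap R'=\emptyset\}$, so that $|J|\le\Lambda$. Then
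\[
P_\theta(y)=Q(\theta)\cdot\Big[(1-\eta)\prod_{k\in J}f(z_k)+\eta\prod_{k\in J}g(z_k)\Big],
\]
where $Q$ collects the remaining factors. At most $\Lambda$ of those depend on $\theta$, and they are Laplace densities. So the logarithmic derivative of $Q$ is at most $\Lambda/\sigma$ in absolute value, and the same holds for the second term in the brackets.

Let $U=\sum_{k\in J}\cosh z_k$. The logarithmic derivative of the first term is at most $U/\sigma$ in absolute value. There is a constant $C_1\ge1$ such that $f(z)/g(z)\le C_1e^{-\cosh(z)/2}$ for all $z$. Hence the first term makes up at most a fraction $\min\{1,e^{(U_0-U)/2}\}$ of the bracket, where $U_0=2\Lambda\ln C_1+2\ln(1/\eta)$. Since $U\cdot\min\{1,e^{(U_0-U)/2}\}\le U_0+1$, we get, for almost every $\theta$,
\[
\Big|\frac{d}{d\theta}\ln P_\theta(y)\Big|\le\frac{2\Lambda+U_0+1}{\sigma}=O(\Lambda'/\sigma).
\]
Integrating over $\theta$ and averaging over $R'$ shows that the algorithm is $O(\Lambda'/\sigma)$-DP.

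\emph{zCDP.} For $\lambda\ge\sigma/4$ the last bound gives $D_\lambda\le D_\infty=O(\lambda\Lambda'/\sigma^2)$. For $1<\lambda<\sigma/4$, condition on all of $R$; averaging over $R$ preserves a bound on $D_\lambda$. By \eqref{eq:individual}, it suffices to show that a shift by $\tau=\pm1/\sigma$ has divergence $O(\lambda\tau^2)$ for both densities. For $g$ this follows from Lemma~\ref{lem:facts}. For $f$, the addition formula for $\cosh$ gives, for some $z_0$ and $a>0$,
\[
\lambda\cosh(z-\tau)-(\lambda-1)\cosh z=a\cosh(z-z_0),\qquad a^2=1-2\lambda(\lambda-1)(\cosh\tau-1).
\]
Here $1\ge a\ge a^2\ge1-2\lambda(\lambda-1)\tau^2\ge7/8$. The function $\phi(a)=\ln\int e^{-a\cosh z}dz$ is Lipschitz on $[7/8,1]$, so
\[
D_\lambda\big(f(\cdot-\tau)\,\|\,f\big)=\frac{\phi(a)-\phi(1)}{\lambda-1}=O(\lambda\tau^2).\qedhere
\]
\end{proof}

Use the modified \Ctr\ in Algorithm~\ref{alg:oq}, with failure probability $\beta/2$ and with $\sigma$ a sufficiently large constant times $(\log(N/\beta)/\kappa)^{1/p}$. Since Lemma~\ref{lem:reduce} holds for all $q$ simultaneously, we obtain the following.

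\begin{theorem}[Adaptive Quantiles Utility]\label{thm:adaptive}
There is an algorithm of cost $\kappa$ whose error on $m$ adaptively chosen requests is, with probability at least $1-\beta$,
\[
O\left(\Big(\frac{\log(\psi/\beta)}{\kappa}\Big)^{1/p}+\Big(\frac{\log(n/\beta)}{\kappa}\Big)^{1/p}\log(2m\log n)\cdot\log\log\frac{m\log n}{\beta}\right).
\]
\end{theorem}

\section{Lower Bound}\label{sec:lower}

\subsection{Prefix Queries}

Let $e_y$ denote the $y$th unit vector.

\begin{lemma}[Online Prefix Lower Bound]\label{lem:lower}
Let $K\ge200$, $1\le r\le K$, $N=16^K$, and $k,B\ge1$ be integers with $k/B\le e^{-K/32}$. Consider an online algorithm for prefix queries on histograms in $\{0,\dots,2B\}^N$. Suppose that for every fixed list of at most $K4^r$ queries:
\begin{enumerate}
\item on every histogram, all answers have error at most $\alpha$ with probability at least $2/3$;
\item for all histograms $x$ and $x-ke_y$, the KL divergence of the transcript on $x$ from the transcript on $x-ke_y$ is at most $K/128$.
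\end{enumerate}
Then $\alpha>rk/5120$.
\end{lemma}

\begin{proof}
Assume that $\alpha\le rk/5120$.

\emph{The queries.} View $[N]$ as the leaves of a complete $4$-ary tree of height $2K$. For a node $u$, let the grid $\Gamma_s(u)$ consist of the leftmost leaves of the $4^s$ descendants that lie $s$ levels below $u$. Then $\Gamma_{s-1}(u)\subseteq\Gamma_s(u)$, and $\Gamma_{s-1}(c)\subseteq\Gamma_s(u)$ for every child $c$ of $u$. Choose a uniformly random leaf $y$, and let $u_0,u_1,\dots$ be the path from the root to $y$. In round $j=0,\dots,K-1$, ask the queries of $\Gamma_r(u_j)$ that were not asked before, in increasing order. Given $y$, this is a fixed list of at most $K4^r$ queries. Let $a(t)$ be the answer to $t$. Since the algorithm is online, we have:
\begin{quote}
$(*)$ If the input is independent of $y$, then given the input, the node $u_j$, and all answers up to the end of round $j$, the node $u_{j+1}$ is uniform among the four children of $u_j$.
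\end{quote}

\emph{The test.} For a real function $z$ on the queries, define
\[
T_s(u)=\max_{t\in\Gamma_s(u)}z(t),\qquad \mu_z(u)=\frac1r\sum_{s=0}^{r-1}T_s(u).
\]
Adding a constant to $z$ on the leaves of $u$ adds the same constant to $\mu_z(u)$. Let $c_1,\dots,c_4$ be the children of $u_j$, from left to right. The values $\mu_z(c_1),\dots,\mu_z(c_4)$ depend only on queries asked by the end of round $j$.

Given a \emph{reference} histogram $x'$, put $z'=a-F_{x'}$. Let $\xi_j=1$ if $\mu_{z'}(c_3)-\mu_{z'}(c_1)>k/2$, and $\xi_j=-1$ otherwise. Let $\chi_j=1$ if $u_{j+1}=c_2$, let $\chi_j=-1$ if $u_{j+1}=c_4$, and let $\chi_j=0$ otherwise. The test \emph{accepts} if $\sum_j\xi_j\chi_j\ge K/4$.

Draw $x$ uniformly from $\{B+1,\dots,2B\}^N$, independently of $y$, and set $x'=x-ke_y$. We compare running the algorithm on $x'$ with running it on $x$. The reference is $x'$ in both experiments.

\emph{On input $x'$ the test rarely accepts.} The distribution of $(x',y)$ is within total variation distance $k/B$ of that of $(x,y)$. If $x'$ were independent of $y$, then by $(*)$ the terms $\xi_j\chi_j$ would be martingale differences bounded by $1$. By Azuma's inequality, the test therefore accepts with probability at most $e^{-K/32}+k/B\le2e^{-K/32}$.

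\emph{On input $x$ the test often accepts.} Let $z$ be the error $a-F_x$, clipped to $[-\alpha,\alpha]$, and write $\mu=\mu_z$. For a child $c$ of $u_j$, define its \emph{drop} by
\[
\Delta(c)=\frac1r\sum_{s=1}^r\big(T_s(u_j)-T_{s-1}(c)\big)=\mu(u_j)-\mu(c)+\frac{T_r(u_j)-T_0(u_j)}{r}.
\]
The first expression shows that $\Delta(c)\ge0$. The second shows that along the path the drops nearly telescope:
\[
\sum_{j=0}^{K-1}\Delta(u_{j+1})\le\mu(u_0)-\mu(u_K)+\frac{2\alpha K}{r}\le\frac{4\alpha K}{r}.
\]
All four drops of round $j$ are determined by the end of that round. So by $(*)$, the expected sum of the drops of all children in all rounds is at most $16\alpha K/r$.

Call round $j$ \emph{bad} if $|\mu(c_3)-\mu(c_1)|\ge k/2$. Since $\mu(c_3)-\mu(c_1)=\Delta(c_1)-\Delta(c_3)$, the drops of a bad round sum to at least $k/2$. The expected number of bad rounds is thus at most $32\alpha K/(rk)\le K/160$. By Markov's inequality, with probability at least $9/10$ there are at most $K/16$ bad rounds. By Hoeffding's inequality, with probability at least $1-e^{-K/32}$ at least $3K/8$ rounds have $\chi_j\ne0$. With probability at least $2/3$ no error is clipped. All three events hold with probability at least $1/2$.

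When they hold, $z'(t)=z(t)+k\cdot\mathbf 1[t\ge y]$. So $\mu_{z'}(c_3)-\mu_{z'}(c_1)$ equals $\mu(c_3)-\mu(c_1)+k$ if $u_{j+1}=c_2$, and equals $\mu(c_3)-\mu(c_1)$ if $u_{j+1}=c_4$. Hence $\xi_j\chi_j=|\chi_j|$ in every round that is not bad, and $\sum_j\xi_j\chi_j\ge3K/8-2K/16=K/4$. The test accepts.

\emph{Conclusion.} By \eqref{eq:kl}, the KL divergence between the two joint distributions of $(x,y,a)$ is at least $K/64-\frac32\ln2>K/128$. By the chain rule and the second assumption it is at most $K/128$, a contradiction.
\end{proof}

\begin{corollary}[Threshold Queries]\label{cor:thresholds}
Let $N$ be sufficiently large and $\log^2N\le m\le N$. For datasets of unrestricted size over $[N]$, the optimal error for $m$ online threshold queries at cost $\kappa$ is $\Theta\big(((\log N)/\kappa)^{1/p}\log m\big)$.
\end{corollary}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:ctrpriv} and~\ref{lem:ctrutil}. For the lower bound, apply Lemma~\ref{lem:lower} to the first $16^K$ elements, where $K=\lfloor\log_{16}N\rfloor$, with $B$ sufficiently large and
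\begin{equation}\label{eq:params}
r=\min\big\{K,\lfloor\log_4(m/K)\rfloor\big\},\qquad k=\Big\lfloor\frac12\Big(\frac{K}{128\kappa}\Big)^{1/p}\Big\rfloor .
\end{equation}
The second assumption holds by Lemma~\ref{lem:facts}, and $r=\Omega(\log m)$ because $m/K\ge\sqrt m$.
\end{proof}

\subsection{Quantiles}

\begin{theorem}[Online Quantiles Lower Bound]\label{thm:lower}
Let $n$ be sufficiently large, $\log^2n\le m\le n$, $\psi\ge2n$, and $(\log\psi)/\sqrt n\le\kappa\le1$. If an online algorithm of cost $\kappa$ has error at most $\alpha$ with probability $2/3$ on every input, then
\[
\alpha=\Omega\left(\Big(\frac{\log\psi}{\kappa}\Big)^{1/p}+\Big(\frac{\log n}{\kappa}\Big)^{1/p}\log m\right).
\]
\end{theorem}

\begin{proof}
\emph{The second term.} Let $K=\lfloor(\log n)/40\rfloor$, $N=16^K\le n^{1/10}$, $B=\lfloor n^{3/4}\rfloor$ and $L=2NB$. Define $r$ and $k$ by \eqref{eq:params}. For large $n$ we have $1\le k\le K\sqrt n$, so $k/B\le e^{-K/32}$ and $rk<L$. We show that $\alpha>rk/5120$, and for this we may assume $\alpha<L$.

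We encode a histogram $x\in\{0,\dots,2B\}^N$ as a dataset. For $t=1,\dots,N$, from left to right, lay out a \emph{cell} of $2B$ positions, of which the first $x_t$ are occupied, followed by a \emph{ruler} of $3L$ positions, all occupied. End with $n-3LN\ge L$ positions, of which the first $n-3LN-F_x(N)$ are occupied. The result is a set of exactly $n$ points within $n+L\le\psi$ positions. The locations of the rulers do not depend on $x$.

To answer the prefix query $t$, request $q=(3L(t-1)+2L)/n$. The $o$th position of ruler $t$ has rank $3L(t-1)+F_x(t)+o$, and $0\le F_x(t)\le L$. So an answer with error at most $\alpha<L$ lies in ruler $t$, at a position $o$ with $|2L-o-F_x(t)|\le\alpha$. We return $2L-o$, or $0$ if the answer is outside the ruler. This gives an online algorithm for prefix queries with error $\alpha$. The encodings of $x$ and $x-ke_y$ differ by $2k$ additions and removals, and $\kappa(2k)^p\le K/128$. So Lemma~\ref{lem:lower} applies, and $\alpha>rk/5120=\Omega(((\log n)/\kappa)^{1/p}\log m)$.

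\emph{The first term.} If $\psi<n^3$ then it is dominated by the second. Otherwise we use the standard packing argument. Let $k=\lfloor((\ln\psi)/(8\kappa))^{1/p}\rfloor\le\sqrt n$. Let $X_0$ occupy the first $\lfloor(n-k)/2\rfloor$ and the last $\lceil(n-k)/2\rceil$ positions. Between them there are at least $\sqrt\psi$ disjoint blocks of $k$ consecutive positions. On $X_0$, the answer to the request $1/2$ falls in one of these blocks with probability at most $\psi^{-1/2}$; fix such a block and add it to $X_0$. If $\alpha<(k-1)/2$, the answer on the new dataset falls in the block with probability at least $2/3$. Lemma~\ref{lem:facts} and \eqref{eq:kl} then give $\kappa k^p\ge\frac14\ln\psi-\ln2$, which contradicts the choice of $k$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper}, \ref{thm:adaptive} and~\ref{thm:lower}, since $\log(m\log n)=O(\log m)$ in its range.

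\paragraph{Separation from the offline problem.} In the proof of the second term, the requested ranks are at distance $\Omega(n^{3/4})$ from each other and from $0$ and $n$. The offline algorithm of \citet{Imola} needs a distance of $\Omega(m\log m\log\psi/\eps)$, and this holds when $m\le n^{1/5}$. So these very lists can be answered with error $O((\log\psi+\log^2m)/\eps)$ when they are given in advance.

\paragraph{Approximate DP.} The bound $\Omega(\log n\log m/\eps)$ also holds under $(\eps,\delta)$-DP with $\delta\le1/n$. Take $p=1$ and $\kappa=\eps$ above, and replace the last step of Lemma~\ref{lem:lower} by group privacy. It gives $\frac12\le e^{2k\eps}(2e^{-K/32}+2k\delta)\le3e^{K/128-K/32}$, which is false for large $n$.

\begin{thebibliography}{99}
\bibitem[Aamand et~al.(2025)]{Aamand} A.~Aamand, F.~Boninsegna, A.~Gentle, J.~Imola, and R.~Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
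\bibitem[Aspnes et~al.(1997)]{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J.~ACM}, 1997.
\bibitem[Bairaktari et~al.(2026)]{BDL} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem[Blum and Mehlhorn(1980)]{BM} N.~Blum and K.~Mehlhorn. On the average number of rebalancing operations in weight-balanced trees. \emph{Theoretical Computer Science}, 1980.
\bibitem[Bolot et~al.(2011)]{Bolot} J.~Bolot, N.~Fawaz, S.~Muthukrishnan, A.~Nikolov, and N.~Taft. Private decayed sum estimation under continual observation. arXiv:1108.6123, 2011.
\bibitem[Bun and Steinke(2016)]{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
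\bibitem[Bun et~al.(2015)]{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.
\bibitem[Bun et~al.(2017)]{BSU} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.
\bibitem[Chan et~al.(2011)]{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
\bibitem[Cohen et~al.(2024)]{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028, 2024.
\bibitem[Cormode et~al.(2012)]{Cormode} G.~Cormode, C.~Procopiuc, D.~Srivastava, E.~Shen, and T.~Yu. Differentially private spatial decompositions. In \emph{ICDE}, 2012.
\bibitem[Dagan and Kur(2022)]{DK} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. In \emph{COLT}, 2022.
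\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2010)]{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem[Dwork et~al.(2015)]{DNRR} C.~Dwork, M.~Naor, O.~Reingold, and G.~Rothblum. Pure differential privacy for rectangle queries via private partitions. In \emph{ASIACRYPT}, 2015.
\bibitem[Feldman and Zrnic(2021)]{FZ} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.
\bibitem[Ganesh and Zhao(2020)]{GZ} A.~Ganesh and J.~Zhao. Privately answering counting queries with generalized Gaussian mechanisms. arXiv:2010.01457, 2020.
\bibitem[Gillenwater et~al.(2021)]{GJK} J.~Gillenwater, M.~Joseph, and A.~Kulesza. Differentially private quantiles. In \emph{ICML}, 2021.
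\bibitem[Gretta and Price(2024)]{GP} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. In \emph{ICALP}, 2024. arXiv:2311.00840.
\bibitem[Harrison and Leeman(2026)]{HL} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem[Huang et~al.(2021)]{HLY} Z.~Huang, Y.~Liang, and K.~Yi. Instance-optimal mean estimation under differential privacy. In \emph{NeurIPS}, 2021.
\bibitem[Imola et~al.(2025)]{Imola} J.~Imola, F.~Boninsegna, H.~Keller, A.~Aamand, A.~Roy Chowdhury, and R.~Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662, 2025.
\bibitem[Kaplan et~al.(2022)]{KSS} H.~Kaplan, S.~Schnapp, and U.~Stemmer. Differentially private approximate quantiles. In \emph{ICML}, 2022. arXiv:2110.05429.
\bibitem[McSherry and Talwar(2007)]{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
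\bibitem[Nievergelt and Reingold(1973)]{NR} J.~Nievergelt and E.~M. Reingold. Binary search trees of bounded balance. \emph{SIAM J.~Computing}, 1973.
\bibitem[Nikolov and Tang(2026)]{NT} A.~Nikolov and H.~Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
\bibitem[Nikolov et~al.(2026)]{NTU} A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
\end{thebibliography}

\appendix

\section{DP Single Median}\label{app:median}

We prove Lemma~\ref{lem:median}. If $a=b$ we return $a$. Otherwise let $\varphi(v)=\rank_Y(v)-|Y|/2$ for $v\in\{a,\dots,b\}$. This function is nondecreasing, has sensitivity $1/2$, and satisfies $\varphi(a)\le0\le\varphi(b)$. When $Y$ has no repeated points, its increments are at most $1$.

For $p=1$ we use the exponential mechanism \citep{MT} with utility $-|\varphi(v)|$. There are at most $\psi+1$ candidates, so with probability at least $1-\beta$ its output is within $O(\log(\psi/\beta)/\kappa)$ of the best utility, which is at least $-1/2$.

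For $p=2$ we use noisy binary search, which was applied to private quantiles by \citet{HLY} and \citet{Aamand}. We need the following case of Theorem~1.1 of \citet{GP}.

\begin{lemma}[\citet{GP}]
Suppose that we can flip $\ell\ge2$ coins with unknown heads probabilities $\theta_1\le\dots\le\theta_\ell$, where $\theta_1\le1/2\le\theta_\ell$. There is an algorithm that makes at most $O(\log(\ell/\beta))$ flips and, with probability at least $1-\beta$, returns $v$ such that $[\theta_v,\theta_{v+1}]$ intersects $(0.4,0.6)$.
\end{lemma}

Let $T=O(\log(\psi/\beta))$ bound the number of flips, and let $s=\sqrt{T/\kappa}$. To flip coin $v$, add fresh $N(0,s^2)$ noise to $\varphi(v)$ and report heads if the result is positive. Each flip is a post-processing of a Gaussian mechanism and is $1/(8s^2)$-zCDP \citep{BS}, so the search is $\kappa$-zCDP. If it succeeds, then $\theta_v<0.6$ and $\theta_{v+1}>0.4$, which imply $\varphi(v)<s$ and $\varphi(v+1)>-s$. Hence $|\varphi(v)|\le s+1=O(\sqrt{\log(\psi/\beta)/\kappa})$. \qed

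\end{document}
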